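# ERROR BOUNDS WITHOUT DERIVATIVE BOUNDS FOR TAME NONLINEAR LEAST SQUARES PROBLEMS WITH NOISY DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rigorous error estimates for the Gauss-Newton method usually require bounds for derivatives of the model. We show that such bounds are unnecessary when the regression function is $C^2$ and tame (definable in an o-minimal structure) and the observations have independent errors with bounded densities.

With high probability the following holds at all points of full rank whose residuals and condition number lie in prescribed ranges. If the linearized step changes the fitted values by less than a certain threshold, then an exact stationary point lies within twice the first order error estimate. The threshold does not depend on the size of any derivative. For a fixed regression function it decreases only polynomially with the number of observations.

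The threshold is exponentially small in the number of parameters, and this cannot be avoided. We also construct well conditioned models on which, in spite of the noise, the Gauss-Newton, Levenberg-Marquardt and steepest descent iterations appear to have converged but stay away from all stationary points for exponentially many steps.

## 1. Introduction.

Whoever fits a nonlinear model by iteration has to decide when to stop, and would like to know how good the last iterate is. We study this question in the following form:

Given a regression function $g(t,x)$, abscissas $t_1,\dots,t_m$, observations $b\in E^m$ and a computed point $x\in E^n$ ($n\le m$), bound the distance from $x$ to a stationary point of the sum of squares, using only quantities evaluated at $x$.

Put $F_i(x)=g(t_i,x)$, $f=F-b$, $J=F'$, $N=J^TJ$ and $\varphi=J^Tf$. The stationary points are the zeros of $\varphi$. Norms are Euclidean or spectral unless marked otherwise. Where $J$ has rank $n$ we define

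$$p=N^{-1}\varphi,\qquad \eta=\|Jp\|,\qquad r=2\|N^{-1}\|\,\|\varphi\|, \tag{1.1}$$

$$H=N+\sum_i (f-Jp)_i\,F_i'',\qquad \kappa=\|H^{-1}J^T\|. \tag{1.2}$$

The Gauss-Newton step is $-p$, and $\eta$ is called the offset. The point $x$ is exactly stationary for the data $b+Jp$. For those data $H$ is the Hessian of half the sum of squares and $\kappa$ is the condition number. Thus $\kappa\eta$ estimates the error to first order.

Pereyra [16] obtained rigorous estimates from a theorem of Bartle [1], using interval arithmetic to bound derivatives over a ball. He found the radius of the ball hard to choose, and closed by suggesting that in practice a small $r$ might be trusted without checking anything else. Later rigorous results still need Lipschitz constants (Deuflhard and Heindl [7]), control of all higher derivatives (Dedieu and Shub [6]), or interval enclosures (Rump [17]). Practice relies on unchecked tests such as the relative offset of Bates and Watts [3]. Drusvyatskiy, Ioffe and Lewis [11] showed that a short step places the iterate near a point of small slope. They need a bound on the linearization error, and a further regularity condition to reach an exact stationary point.

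No unchecked test can be valid for all data. If $F(x)=e^{tx}$ and $b=0$, then both $\eta$ and $r$ can be made arbitrarily small, and there is no stationary point.

We show that noise in the observations can take the place of the derivative bounds. Let $g$ be $C^2$ and tame, and let the errors be independent with densities at most $1/\sigma$. Let $R\ge\sigma$ bound the errors and the residuals. Theorem 4.1 says that, outside an event of probability $\delta$, at all points of full rank with $2^{-\ell}\le\kappa\le2^\ell$,

$$\eta\le\frac{\sigma\delta^3}{\ell\,C}\quad\text{implies}\quad \|x-x^*\|\le2\kappa\eta\ \text{ for some stationary point }x^*. \tag{1.3}$$

Here $C=K^{18}(2mR/\sigma)^{O(n)}$, and $K$ depends only on $g$ and its domain. Coefficients and weights may be counted as components of $t$, so their size plays no part. Since (1.3) holds at all these points at once, it does not matter how $x$ was computed. Pereyra's $r$, which needs first derivatives only, is valid under similar conditions up to the factor $C/\delta$.

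For a fixed semialgebraic problem, good behavior under almost every perturbation is known [10], but this gives no threshold. For one complex polynomial, Smale [18] deduced convergence of Newton's method from a residual that is small compared with the critical values. The closest general tool is Yomdin's quantitative Sard theorem [20]. Its constants involve either derivative bounds or the complexity of the whole map. For a sum of $m$ transcendental terms, Khovanskii's general bound [14] on that complexity is exponential in $m^2$.

We obtain a polynomial in $m$ by using tameness for only $O(n)$ observations at a time. Similar reductions appear in Basu [2] and in Bürgisser, Ergür and Tonelli-Cueto [4]. The covering arguments of Section 3 follow ideas of Vitushkin and Yomdin [20].

Sections 2 and 3 show that the hypotheses of Bartle's theorem hold automatically in certain coordinates, which never have to be computed. The error bounds are derived in Section 4 and arranged as a procedure in Section 5.

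Section 6 shows that $C$ must grow exponentially with $n$, even along the iterates of the classical methods. In particular these methods have exponential smoothed complexity, in the sense of Spielman and Teng [19], when the observations are perturbed and the task is to come near a stationary point. The lower bounds of Du et al. [12] and of Hollender and Zampetakis [13] concern unperturbed objectives. The smoothed upper bounds of Cortild and Cartis [5] use a random quadratic term and convex or radially monotone objectives.

## 2. Tame models and hidden coordinates.

We call a set or function *tame* if it is definable in a fixed o-minimal expansion of the real field. One such structure contains everything built from arithmetic, comparisons, $\exp$, $\log$, and analytic functions restricted to compact boxes [9]. We use three facts, for which see [8].

* Tameness is preserved by composition, differentiation and projection.
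* The members of a tame family of sets have a uniformly bounded number of connected components.
* A tame subset of $E^n$ with empty interior has dimension less than $n$. Its image under a tame map into $E^n$ has measure zero.

Our hypotheses are the following.

**(A)** The set $\Omega\subset E^n$ is open and tame. The function $g$ is tame on $T\times\Omega$, where $T$ is a tame set of any dimension, and $g(t,\cdot)$ is $C^2$ for each $t$. The points $t_i\in T$ are arbitrary but not random.

**(B)** The $b_i$ are independent, with densities at most $1/\sigma$. A vector $\bar b$ and a number $R\ge\sigma$ are fixed, and $\delta_0$ is the probability that $\|b-\bar b\|_\infty>R$.

Nothing is assumed about how well the model describes the data.

By adding two components to $t$ we make the family closed under $g\mapsto t'g+t''$. We may then subtract $\bar b$ from $F$ and $b$, and divide both by $2R$. In this section and the next we assume this done, so that $\bar b=0$ and $\sigma\le R=1/2$. We consider only data with $\|b\|_\infty\le1/2$, and all events are understood to include this condition.

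Let $I$ be a set of $n$ rows of $J$, and $J_I$ the corresponding square matrix. Where $J_I$ is nonsingular put $A=(a_{ik})=JJ_I^{-1}$. Let $h$ be the vector of all the $M=m(n+1)$ entries of $F$ and $A$.

A *chart* consists of $I$ together with a choice $v$ of $n$ entries of $h$. Its domain $U$ is the open subset of $\Omega$ where $J_I$ and $v'$ are nonsingular. There are at most $M^{2n}$ charts. On $U$ we put

$$X=(v')^{-1},\qquad P=h'X.$$

These are the derivatives of $x$ and of $h$ with respect to the local coordinates $v$. A point of $U$ is *central* for the chart if all entries of $h$ and $P$ lie in $[-1,1]$ there.

**Lemma 2.1.** *If $J(x)$ has rank $n$ and $\|f(x)\|_\infty\le1/2$, then $x$ is central for some chart.*

**Proof:** We have $|F_i(x)|\le1$. Choose $I$ to maximize $|\det J_I(x)|$. By Cramer's rule $|a_{ik}(x)|\le1$. The matrix $h'(x)$ contains $J(x)$, so it has rank $n$. Choose $v$ to maximize $|\det v'(x)|$, and apply Cramer's rule again. ∎

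For data $c$, the normal equations in a chart are $\Psi=0$, where

$$\Psi(x,c)=A^T(F(x)-c).$$

Their Jacobian with respect to $v$ is the matrix $D(x,c)$ with entries

$$D_{kl}=\sum_i\Big[\frac{\partial a_{ik}}{\partial v_l}(F_i-c_i)+a_{ik}\frac{\partial F_i}{\partial v_l}\Big]. \tag{2.1}$$

The rows $I$ of $A$ form the identity matrix. Therefore $\Psi(x,c)+c_I$ and $D(x,c)$ do not depend on the subvector $c_I$.

Formula (2.1) expresses $D$ in terms of $(h,P,c)$. Consider two such triples in which the entries of $h$ and $P$ are bounded by 2 and those of $c$ by 1. If the triples differ entrywise by at most $\theta$, then

$$\|D\|\le10M,\qquad \|D-\tilde D\|\le11M\theta. \tag{2.2}$$

Fix a continuous tame function $w_0\ge0$ on $\Omega$ with compact sublevel sets, such as $\|x\|^2+1/\operatorname{dist}(x,\partial\Omega)$. If $\Omega$ is a box, take $\|x\|^2$ plus the reciprocals of the distances to its faces. Then

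$$w=w_0+\|J_I^{-1}\|_F^2+\|X\|_F^2,$$

with Frobenius norms, has compact sublevel sets in $U$. The *basic functions* of the chart are $w$ and the entries of $h$, $P$ and $X$. They are continuous and tame.

**Lemma 2.2.** *There is a number $K\ge1$, depending only on $g$ and $\Omega$, such that every set*

$$\{x\in U:\ u_1(x)=l_1,\dots,u_k(x)=l_k\},\qquad 1\le k\le n, \tag{2.3}$$

*with basic functions $u_j$ and real $l_j$ has at most $K$ components. If $\Omega$ is an open box, bounded or not, we may take:*

(i) *$K=(2nd)^{O(n)}$, when $g$ is a polynomial of degree at most $d$ in $x$;*

(ii) *$K=2^{s^{O(1)}}$, when $g$ is computed on $T\times\Omega$ by a straight-line program of length $s\ge\max(n,2)$. The program may use arbitrary real constants, arithmetic, $\exp$, $\log$, $\arctan$, the function $u_+^4=\max(u,0)^4$, and $\sin$ and $\cos$ on $(-\pi,\pi)$.*

**Proof:** The description of (2.3) involves at most $3n$ of the $t_i$. Regarding these and the $l_j$ as parameters, we obtain finitely many tame families, which do not depend on $m$. This gives $K$.

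In case (i) the basic functions are rational, of degree $(2nd)^{O(1)}$. Let $q$ be the product of $\det J_I$, the numerator of $\det v'$, and the affine functions defining the faces of $\Omega$. Clear denominators, and adjoin an unknown $y$ with $yq=1$. Then (2.3) is homeomorphic to a union of components of an algebraic set in $E^{n+1}$. If its equations have degree at most $e$, that set has at most $e(2e-1)^n$ components [15].

In case (ii) introduce unknowns for the intermediate results of the $3n$ programs, for their first and second derivatives, and for the entries of $J_I^{-1}$, $X$ and the required parts of $h$, $h'$ and $P$. There are $\nu=s^{O(1)}$ unknowns, including those needed for the following encodings:

* $u>0$ is written $uy^2=1$, and $y=\log u$ is written $u=e^y$;
* $u_+=y^2$, where $u=y^2-z^2$ and $yz=0$;
* $\sin u$ and $\cos u$ are rational in $y$, where $u=2\arctan y$.

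Then (2.3) is a projection of the common zero set of polynomials of bounded degree in the unknowns, their exponentials and their arctangents. By Khovanskii's theorem [14] such a set has at most $2^{O(\nu^2)}$ components. ∎

Since $v$ is locally invertible on $U$, it follows that $v$ takes each value at most $K$ times there.

## 3. Conditions which hold with high probability.

Let $0<\delta<1$ and let $\ell\ge1$ be an integer. We put

$$Z=K\Big(\frac{1000M^2}{\sigma}\Big)^n,\quad \mu=\frac{\delta}{Z^3},\quad \theta=\frac{\delta}{Z^6},\quad \epsilon=\frac{\delta^2}{\ell Z^{10}},\quad \rho=\frac{\epsilon}{Z}. \tag{3.1}$$

Then $Z\ge2000M^2$, and there are at most $Z$ charts.

A *wall* is a level set of a basic function which has empty interior. All but countably many level sets are walls. A wall is *safe* if none of its points satisfies both $\|h(x)\|_\infty\le2$ and $\|\Psi(x,b)\|_\infty\le\epsilon$. We shall lay down many safe walls. Near an approximate solution none of them can be crossed, and this forces the derivatives to be nearly constant.

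**Lemma 3.1.** *A given wall $W$ is unsafe with probability at most $Z\epsilon$.*

**Proof:** Cover $E^M$ by a grid of closed cubes of side $\epsilon$. Any $n$ entries of $h$ map $W$ onto a null set. After a suitable translation of the grid, therefore, no point of $h(W)$ lies on $n$ of the grid hyperplanes. We count the cubes $Q\subset[-3,3]^M$ that meet $h(W)$.

Choose $x_Q\in W\cap h^{-1}(Q)$ so that $h(x_Q)$ lies on as many facets of $Q$ as possible, say $k\le n-1$. Adjoin the equations of these facets to that of $W$, and let $Y$ be the component of the resulting set which contains $x_Q$. The set $Y\cap h^{-1}(Q)$ is closed in $Y$. It is also open in $Y$, because by maximality its image touches no other facet. Hence $h(Y)\subset Q$, and $Y$ together with its $k$ equations determines $Q$ up to $2^k$ choices.

At most $7M/\epsilon$ hyperplanes are involved. By Lemma 2.2 the number of cubes is at most

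$$\sum_{k=0}^{n-1}K(14M/\epsilon)^k\le2K(14M/\epsilon)^{n-1}.$$

On $[-3,3]^M$, changing the entries of $h$ by at most $\epsilon$ changes those of $\Psi$ by at most $7m\epsilon$. So if $W$ is unsafe, then $\|\Psi(x_Q,b)\|_\infty\le8m\epsilon$ for some $Q$. Given the other observations, this confines $b_I$ to a cube of side $16m\epsilon$. The total probability is at most

$$2K(14M/\epsilon)^{n-1}(16m\epsilon/\sigma)^n\le Z\epsilon. \qquad ∎$$

A central point $x$ is *regular* if two conditions hold. First, $v$ has a continuous inverse $\xi$, with values in $U$, on the closed ball of radius $\rho$ about $v(x)$, and $\xi(v(x))=x$. Second, on the image of $\xi$ each entry of $h$ and $P$ stays within $\theta$ of its value at $x$. We call this image the *patch* of $x$. Regularity does not depend on $b$.

**Lemma 3.2.** *Let $\Lambda$ be a fixed set of at most $6\ell$ positive numbers. Outside an event of probability $\delta/2$ the following holds in every chart. Each central point with $\|\Psi(x,b)\|\le\epsilon/2$ is regular. If also $\lambda\in\Lambda$ and $\|X(x)\|\le10M\lambda$, then on its patch*

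$$\|X-X(x)\|\le10M^2\theta\lambda. \tag{3.2}$$

**Proof:** Consider the entries of $P$ and of $X/(10M\lambda)$, $\lambda\in\Lambda$. There are at most $7\ell M^2$ of them. For each, choose at most $10/\theta$ walls so that every open subinterval of $[-2,2]$ of length $\theta$ contains one of their levels.

Choose also a sequence of walls of $w$ with levels tending to infinity. By Lemma 3.1 and Fatou's lemma, the probability that only finitely many of these are safe is at most $Z\epsilon$. Hence, outside an event of probability

$$Z\cdot(\ell Z/\theta)\cdot Z\epsilon=\delta/Z,$$

all walls of the first kind and infinitely many of the second are safe, in every chart.

Let $x$ be as stated. Let $\xi$ be an inverse of $v$ through $x$ on an open ball about $v(x)$ of radius at most $\rho$, and move outward along a radius. As long as the entries of $P$ are bounded by 2, those of $h$ have changed by at most $2\sqrt n\rho\le\theta$, and

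$$\|\Psi\|_\infty\le\epsilon/2+14m\sqrt n\,\rho\le\epsilon.$$

Thus no safe wall has been met. But an entry of $P$ starts in $[-1,1]$ and cannot change by $\theta$ without meeting one. It follows that on the whole ball the entries of $P$ and $h$ change by at most $\theta$, and no safe wall is met. The same argument for $X/(10M\lambda)$ gives (3.2).

Some safe wall of $w$ has a level above $w(x)$, so $\xi$ takes its values in a compact subset of $U$. There $\xi'=X$ is bounded. Hence $\xi$ extends to the closed ball, and by the inverse function theorem to a larger ball. The radius can therefore be increased to $\rho$. ∎

**Lemma 3.3.** *Outside an event of probability $\delta/2$ the following holds in every chart. At each regular point with $\|\Psi(x,b)\|\le\theta\rho$, the least singular value of $D(x,b)$ exceeds $\mu$.*

**Proof:** Fix a chart. The *half patch* of a regular point is the image under $\xi$ of the open ball of radius $\rho/2$. These balls lie in $[-2,2]^n$, each contains a cube of side $\rho/\sqrt n$, and $v$ is at most $K$ to one. So a family of disjoint half patches has at most $K(4\sqrt n/\rho)^n$ members. Take a maximal family, independently of $b$, with centers $x_j$.

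The half patch of any regular $x$ meets that of some $x_j$. The two inverses then agree at one point, and hence on the convex intersection of their domains. This intersection contains $v(x)$, so $x$ lies in the patch of $x_j$.

Suppose that $x$ violates the conclusion, and put $D_j=D(x_j,b)$. By (2.2), $\|D_j\|\le10M$ and the least singular value of $D_j$ is at most $2\mu$. Moreover

$$\|\Psi(x_j,b)+D_j(v(x)-v(x_j))\|\le(1+11M)\theta\rho\le\mu\rho.$$

Thus $\Psi(x_j,b)$ lies in a rectangular box, determined by $D_j$, with one side at most $6\mu\rho$ and the others at most $22M\rho$. Since $D_j$ does not depend on $b_I$, this has probability at most $(22M\rho/\sigma)^n\mu$. Summing over $j$ gives at most $Z\mu$. Summing over the charts gives at most $\delta/Z$. ∎

## 4. Error bounds for the Gauss-Newton method.

We can now prove the main result, which we state in the original units.

**Theorem 4.1.** *Assume* (A) *and* (B), *and let $K$ be as in Lemma 2.2. For $0<\delta<1$ and an integer $\ell\ge1$ put*

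$$C=\Big[K\big(2000\,m^2(n+1)^2R/\sigma\big)^n\Big]^{18},\qquad \eta_0=\frac{\sigma\delta^3}{\ell\,C}. \tag{4.1}$$

*With probability at least $1-\delta_0-\delta$, the following statements hold simultaneously for all $x\in\Omega$ such that*

$$\operatorname{rank}J(x)=n,\qquad \|f(x)\|_\infty\le R,\qquad \eta(x)\le\eta_0. \tag{4.2}$$

(a) *$H(x)$ is nonsingular. There is a stationary point $x^*\in\Omega$, at which $J$ has rank $n$ and $\varphi'$ is nonsingular, with $\|F(x^*)-F(x)\|\le C\eta(x)/\delta$.*

(b) *If $2^{-\ell}\le\kappa(x)\le2^\ell$, then $\|x^*-x\|\le2\kappa(x)\eta(x)$.*

(c) *If $4^{-\ell}\le\|N(x)^{-1}\|\le4^\ell$, then $\|x^*-x\|\le C\,r(x)/\delta$.*

(d) *If $H(x)$ is positive definite, then $x^*$ is a strict local minimizer. There is then $\tau_0>0$, depending on $F$, $b$ and $x$, such that for $0<\tau\le\tau_0$ the iteration $x_{\nu+1}=x_\nu-\tau p(x_\nu)$, $x_0=x$, converges to $x^*$.*

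**Proof:** Normalize as in Section 2. This divides $\eta$ by $2R$, multiplies $\kappa$ and $\|N^{-1}\|^{1/2}$ by $2R$, and leaves $r$ unchanged. Also $C=Z^{18}$. Put $\Gamma=2M/\mu$. With the original value of $R$, let $\Lambda$ consist of the numbers $2R\,2^j$ and $2R\,\Gamma2^j$, $|j|\le\ell$. Assume that $\|b\|_\infty\le1/2$ and that the conclusions of Lemmas 3.2 and 3.3 hold.

Let $x$ satisfy (4.2), and choose a chart for which it is central. Since $\Psi(x,b)=A^TJp$,

$$\|\Psi(x,b)\|\le\sqrt M\,\eta\le\theta\rho\le\epsilon/2. \tag{4.3}$$

So $x$ is regular, and $D_0=D(x,b)$ satisfies $\|D_0^{-1}\|\le1/\mu$. If $x'$ is in the patch and $\|c-b\|\le\theta$, then by (2.2)

$$\|D(x',c)-D_0\|\le11M\theta\le\mu/2. \tag{4.4}$$

All these matrices, and their averages, have inverses of norm at most $2/\mu$.

These are the conditions of Bartle's theorem, in the coordinates $v$. Explicitly, with $v_0=v(x)$, the map $v\mapsto v-D_0^{-1}\Psi(\xi(v),b)$ is a contraction with constant $1/2$ on the ball of radius $\rho$ about $v_0$. It moves $v_0$ by at most $\theta\rho/\mu\le\rho/2$. It therefore has a fixed point $v^*$, and

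$$\|v^*-v_0\|\le2\sqrt M\,\eta/\mu. \tag{4.5}$$

The point $x^*=\xi(v^*)$ is stationary, because $\varphi=J_I^T\Psi$. The bound on $P$ gives $\|F(x^*)-F(x)\|\le2\Gamma\eta\le C\eta/\delta$.

At any point $x'$ of $U$ the data $c=b+Jp(x')$ make $\Psi(x',c)$ vanish. Differentiating $J_I^T\Psi(\cdot,c)$ there, we find

$$H=J_I^T\,D(x',c)\,v'. \tag{4.6}$$

By (4.4), $H$ is nonsingular wherever $\eta\le\theta$ in the patch. This includes $x$, and also $x^*$, where $H=\varphi'$. This proves (a).

At $x$ write $D_1=D(x,b+Jp)$. Then (4.6) gives

$$H^{-1}J^T=XD_1^{-1}A^T. \tag{4.7}$$

Suppose that $\kappa\le\lambda$ for some $\lambda\in\Lambda$. The matrix $XD_1^{-1}$ consists of $n$ columns of (4.7). Hence $\|XD_1^{-1}\|\le\lambda$ and $\|X\|\le10M\lambda$, so (3.2) applies.

Let $\bar X$ and $\bar D$ be the averages of $X$ and $D(\cdot,b)$ over the segment from $v_0$ to $v^*$. Then $x^*-x=\bar X(v^*-v_0)$ and $\Psi(x,b)=-\bar D(v^*-v_0)$. Therefore

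$$x^*-x+H^{-1}\varphi=\big[(\bar X-X)+XD_1^{-1}(D_1-\bar D)\big](v^*-v_0).$$

By (3.2), (4.4) and (4.5), the right side has norm at most

$$(10M^2+22M)\,\theta\lambda\cdot2\sqrt M\,\eta/\mu\le\lambda\eta/2.$$

Since $H^{-1}\varphi=H^{-1}J^T(Jp)$, we obtain

$$\|x^*-x\|\le(\kappa+\lambda/2)\,\eta. \tag{4.8}$$

In case (b) there is $\lambda\in\Lambda$ with $\kappa\le\lambda\le2\kappa$, and the assertion follows.

For (c), note that $JX$ is part of $P$. So (4.7) gives $\|JH^{-1}J^T\|\le\Gamma$, and hence $\kappa\le\Gamma\|N^{-1}\|^{1/2}$. Take $\lambda\in\Lambda$ between this bound and its double. Since $\eta=\|N^{-1/2}\varphi\|$, (4.8) yields

$$\|x^*-x\|\le3\Gamma\|N^{-1}\|\,\|\varphi\|\le Cr/\delta.$$

For (d), let $Y$ be the component containing $x$ of the set of points $x'$ of the patch with $\eta(x')\le\eta(x)$. By (4.4),

$$\|v(x')-v^*\|\le4\sqrt M\,\eta(x')/\mu. \tag{4.9}$$

Together with (4.3) and (4.5), this shows that $Y$ is a compact subset of the interior of the patch. The symmetric matrix $H$ is nonsingular on the connected set $Y$, and hence positive definite on it.

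Differentiating $\eta^2=\varphi^TN^{-1}\varphi$ gives $\nabla(\eta^2)=2Hp$. Now $H$ is continuous and $p$ is $C^1$. So there are $a,\tau_0>0$ such that, for $x'\in Y$ and $0\le\tau\le\tau_0$, the point $x'-\tau p(x')$ lies in the patch and

$$\frac{d}{d\tau}\,\eta^2\big(x'-\tau p(x')\big)\le-a\,\eta^2(x').$$

The iterates therefore stay in $Y$, and their offsets decrease geometrically. By (4.9) they converge to $x^*$. Thus $x^*\in Y$, and $\varphi'(x^*)$ is positive definite. ∎

**Corollary 4.2.** *In the situation of Theorem 4.1* (b), *suppose that $k_0=\|N(x)^{-1}\|\,\|H(x)-N(x)\|<1$. Then*

$$\|x^*-x\|\le r(x)/(1-k_0). \tag{4.10}$$

*If $m=n$, then $k_0=0$, $F(x^*)=b$, and $\|x^*-x\|\le2\|J(x)^{-1}\|\,\|f(x)\|$.*

**Proof:** Writing $H=N^{1/2}[I+N^{-1/2}(H-N)N^{-1/2}]N^{1/2}$ gives $\kappa\le\|N^{-1}\|^{1/2}/(1-k_0)$, and (4.10) follows. If $m=n$ then $Jp=f$, so $H=N$ and $\kappa=\|J^{-1}\|$. ∎

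Formula (4.10) has the form of the estimate in [16], with the contraction constant evaluated at one point. The last assertion is the conclusion of Kantorovich's error estimate, obtained without a Lipschitz constant.

## 5. Automatic error estimation at one point.

The threshold $\eta_0$ is fixed before the data are seen. Of the noise one needs to know only $\sigma$ and $R$; the vector $\bar b$ is not used. The following procedure may then be called at any iterate of any method.

```
procedure error(x);
begin
I:    f := F(x) − b;  J := F'(x);  N := JᵀJ;
      if N is singular or ‖f‖∞ > R then go to exit;
II:   p := N⁻¹Jᵀf;  η := ‖Jp‖;
      if η > η₀ then go to exit;
III:  H := N + Σ (f − Jp)ᵢ Fᵢ''(x);
      if H is singular then go to exit;
      κ := ‖H⁻¹Jᵀ‖;
IV:   if 2^(−ℓ) ≤ κ ≤ 2^ℓ then report the bound 2κη;
exit: end
```

Under (A) and (B), the probability that a false bound is ever reported is at most $\delta_0+\delta$, however many points are tried. If the iterates converge to a nondegenerate stationary point of full rank, with $\|f\|_\infty$ and $\kappa$ strictly inside the stated ranges, then a bound is eventually reported.

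The price is that the offset must be driven below the noise level by

$$\log_2(\sigma/\eta_0)=18\log_2K+O\big(n\log(2mR/\sigma)\big)+\log_2(\ell/\delta^3) \tag{5.1}$$

binary digits. For the programs of Lemma 2.2 this is polynomial in their length and logarithmic in the number of observations. We have assumed exact arithmetic. The constants are crude, and as they stand they call for multiple precision.

## 6. Test cases and lower bounds.

The cases below are treated analytically.

**1)** The two models tested in [16] are $x_2e^{x_1t}+x_3$ and $x_2\sin(x_1t)+x_3$. The first satisfies (A) on all of $E^3$, with arbitrary real abscissas and an absolute constant $K$. The second satisfies (A) when $x_1$ and $t$ are confined to bounded intervals, and $K$ then depends on these intervals.

**2)** The factor $1/\ell$ in (4.1) is needed. Take $m=n=1$, $g=t^{-1}\log x$ with $t$ a large integer, and $b$ uniform on $[0,1]$. Then $x^*=e^{tb}$. At $x=e^{-3}x^*$ we have $\kappa=tx$, so $\ell=2t$ is admissible and $\eta=6/\ell$. But $2\kappa\eta=6x<x^*-x$.

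**3)** The threshold must be exponentially small in $n$. Let $d\ge2$, suppose that $q=d^{1-n}\le1/100$, and let $b$ be uniform on $[0,1]^n$. With $a$ very large, put

$$F_i=a\prod_{j=0}^{d-1}(x_i-j)\quad(i<n),\qquad F_n=x_n^2+\sum_{i<n}d^{-i}x_i.$$

The first $n-1$ equations $F_i=b_i$ have exactly one solution near each point of $\{0,\dots,d-1\}^{n-1}$, and no others. At these solutions the sum in $F_n$ is close to $0,q,\dots,1-q$. If $b_n\le1-2q$, one of these sums exceeds $b_n$ by some $\Delta\in[q/2,3q]$.

Complete that solution by $x_n=\sqrt\Delta$. Then $\eta=2\Delta\le6q$, and $2\kappa\eta$ is close to $2\sqrt\Delta<0.4$. Yet every solution of $F=b$ is farther away than $1/2$. Taking $\delta=1/2$ and $\ell=\lceil n\log_2d\rceil$, we see that Theorem 4.1 requires $C\ge d^{n-1}/(48\ell)$. For square polynomial systems with $d\ge n$ and $R=\sigma$, the order $n\log d$ given by (5.1) is therefore the best possible.

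**4)** In the last example the bad point was chosen after seeing the data. One might hope that an actual iteration would not find such a point. Consider

$$x_{\nu+1}=x_\nu-\tau_\nu\big[\omega_\nu N(x_\nu)+(1-\omega_\nu)I\big]^{-1}\varphi(x_\nu),\qquad 0<\tau_\nu\le1,\quad 0\le\omega_\nu\le1. \tag{6.1}$$

This includes the relaxed Gauss-Newton method ($\omega_\nu=1$), the Levenberg-Marquardt method ($\omega_\nu=\tau_\nu$), and steepest descent with step factors at most 1 ($\omega_\nu=0$).

**Theorem 6.1.** *There is an absolute constant $c$ with the following property. For each large $k$ let $n=2k+2$, $m=n+2$ and $\sigma=k^{-6}$. There are an open box $\Omega$, a point $\bar x\in\Omega$, and a $C^3$ model $F$, computed by a program of length at most $cn$ as in Lemma 2.2, such that on $\Omega$*

$$\tfrac12I\le N\le2I,\qquad \|F\|\le2k^8,\qquad \|F''\|,\ \|F'''\|\le c.$$

*If $b$ is uniform on $[-\sigma,\sigma]^m$, then with probability at least $1-2^{2-k}$ every iteration* (6.1) *with $\|x_0-\bar x\|\le1/10$ behaves as follows.*

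(i) *It stays in a compact subset of $\Omega$, and each step reduces $\|f\|^2$ by at least $\tau_\nu\|\varphi(x_\nu)\|^2$.*

(ii) *Both $r(x_\nu)$ and $\eta(x_\nu)$ are at most $c\,2^{-k}$ whenever $\tau_0+\dots+\tau_{\nu-1}\ge cn^3$.*

(iii) *For $\nu\le2^k$ there is no stationary point within distance $1/10$ of $x_\nu$.*

**Proof:** The model will make the iteration act as an analog to digital converter. It reads $k$ binary digits of each of the first two observations and stores them. The stored digits move a circle so that its center almost coincides with these observations. The sum of squares is then almost constant along the circle. The auxiliary notation in this proof is independent of that of Sections 2 to 4.

*The model.* Write $x=(y,z)$ with $z=(z_0,\dots,z_{2k})$. The variable $y$ makes comparisons, $z_0$ is a clock, and the other $z_j$ store digits. Put $L=k^2$, $\zeta=(6k+1)L$ and $\gamma=2^{-k}$. Let $\Omega$ be given by

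$$|y|<3,\qquad -2<z_0<\zeta+2,\qquad |z_j|<2\quad(j\ge1),$$

and let $\bar x=(0,-1,0,\dots,0)$.

The function $\chi(u)=\frac1{24}\sum_{j=0}^4(-1)^j\binom4j(4u-j)_+^4$ is $C^3$ and nondecreasing. It equals 0 for $u\le0$ and 1 for $u\ge1$. Put

$$\operatorname{sg}(u)=\chi(4u-1)-\chi(-4u-1),\qquad W(u)=\tfrac14(u^2-1)^2.$$

Thus $\operatorname{sg}(u)$ is 0 for $|u|\le1/4$, and is the sign of $u$ for $|u|\ge1/2$. Let $\alpha_j=0$ for odd $j$ and $\alpha_j=\pi/2$ for even $j$. For $j=1,\dots,2k$ put

$$U_{3j-3}=\tfrac12(y-\alpha_j)^2,\qquad U_{3j-2}=W(y-\alpha_j),\qquad U_{3j-1}=\tfrac12\big(z_j-\operatorname{sg}(y-\alpha_j)\big)^2,$$

and let $U_{6k}=\sum_{j\ge1}W(z_j)+\frac\gamma2(y+1)^2$. These terms are switched on one at a time by

$$\chi_i=\chi(3z_0/L-3i)\,\chi(3i+3-3z_0/L)\quad(i<6k),\qquad \chi_{6k}=\chi(3z_0/L-18k).$$

With $e(y)=(\cos y,\sin y)$ we define

$$G=-z_0+\tfrac14(z_0-\zeta)_+^4+\sum_{i=0}^{6k}\chi_iU_i,\qquad q(z)=\sigma\sum_{j=1}^{2k}2^{-\lceil j/2\rceil}\operatorname{sg}(z_j)\,e'(\alpha_j),$$

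$$F=\big(e(y)+q(z),\ z,\ \psi\big),\qquad \psi=k^8+k^{-8}\big(\varepsilon G-\tfrac12\|z\|^2\big).$$

On $\Omega$ the entries of $\nabla G$ and the norms of $G''$ and $G'''$ are bounded by an absolute constant $B\ge1$. We take $\varepsilon=1/(100B)$. All $O$ and $o$ symbols below are uniform as $k\to\infty$.

*The iteration.* We have $\|z\|,|G|=O(k^3)$, $\|\nabla\psi\|=O(k^{-5})$, and $\vartheta=k^{-8}(\psi-b_m)=1+O(k^{-10})$. The function $q$ and its derivatives are $O(\sigma)$. With $\beta=(b_1,b_2)$, differentiation gives

$$N=I+O(k^{-6}),\qquad \varphi=\varepsilon\nabla G+O(k^{-5}),\qquad \varphi'=\varepsilon G''+O(k^{-5}), \tag{6.2}$$

$$\varphi_y=\vartheta\varepsilon G_y-e'(y)^T(\beta-q). \tag{6.3}$$

The stated bounds on $F$ and $N$ follow. So does the decrease in (i), by Taylor's formula, as long as the iterates remain in $\Omega$.

Put $h_\nu=\varepsilon\tau_\nu$, and call the sum of the $h_\nu$ the elapsed time. By (6.2),

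$$x_{\nu+1}=x_\nu-h_\nu\big[\nabla G(x_\nu)+O(k^{-5})\big]. \tag{6.4}$$

Where $q'=0$ we have exactly $N=I+\nabla\psi\nabla\psi^T$. The inverse matrix in (6.1) then alters $\varphi$ by a bounded multiple of $\nabla\psi$. Since $\psi_y=k^{-8}\varepsilon G_y$, we obtain at such points the sharper formula

$$y_{\nu+1}=y_\nu-h_\nu\big[\vartheta_\nu G_y-\varepsilon^{-1}e'(y_\nu)^T(\beta-q)\big],\qquad \vartheta_\nu=1+o(1). \tag{6.5}$$

Throughout $\Omega$,

$$G_{z_0}=-1+(z_0-\zeta)_+^3+o(1). \tag{6.6}$$

So the clock has speed $1+o(1)$ until it reaches $\zeta$. Each phase $iL\le z_0<(i+1)L$ with $i<6k$ lasts a time $(1+o(1))L$, and $\chi_i=1$ during its middle third. The total time is $O(k^3)$, so over all these phases the errors in (6.4) add up to $o(1)$.

*Reading the digits.* Assume that $b_1$ and $b_2$ are at distance at least $\sigma4^{-k}$ from all multiples of $\sigma2^{-k}$. This fails with probability at most $2^{2-k}$.

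Suppose inductively that at the start of phase $3j-3$ we have $-1.1\le y\le2.7$ and $z_i=\pm1+o(1)$ for $1\le i<j$. The variables $z_j,\dots,z_{2k}$ have so far moved only by $o(1)$, so they lie inside $(-1/4,1/4)$. During the next two phases $q'=0$, and $q$ is a constant vector whose entries are multiples of $\sigma2^{-k}$. Put

$$u=y-\alpha_j,\qquad \Delta=\varepsilon^{-1}e'(\alpha_j)^T(\beta-q).$$

Then $\sigma4^{-k}\le|\Delta|=O(\sigma)$. We treat the case $\Delta>0$; the other is the same with $-u$ in place of $u$.

In phase $3j-3$, formula (6.5) reads

$$u_{\nu+1}=\big[1-h_\nu(\vartheta_\nu\chi_{3j-3}+O(\sigma))\big]u_\nu+h_\nu\Delta.$$

Each factor in brackets is at least $1-2h_\nu$. Each product of consecutive factors is at most 2, and the product over the phase is at most $e^{-L/4}$. The final value of $u$ is therefore $O(e^{-L/4})+s\Delta$, where

$$\tfrac13\le\tfrac12\Big(1-\prod(1-2h_\nu)\Big)\le s\le3L.$$

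Since $L=k^2$, the phase ends with $\Delta/4\le u=o(1)$.

In phase $3j-2$,

$$u_{\nu+1}=\big[1+h_\nu(\vartheta_\nu\chi_{3j-2}(1-u_\nu^2)+O(\sigma))\big]u_\nu+h_\nu\Delta.$$

Thus $u$ stays positive. If it stayed below $3/4$, it would be multiplied by at least $e^{L/10}$, which is impossible. Once it has reached $3/4$ it remains in $[3/4-o(1),\,1+o(1)]$, by (6.4).

In phase $3j-1$ we then have $G_y=0$ and $G_{z_j}=\chi_{3j-1}(z_j-1)$. By (6.4), $y$ moves by $o(1)$ and $z_j$ ends at $1+o(1)$. In each of the three phases the active variable moves toward its target without overshooting, up to $o(1)$, so the iterates remain well inside $\Omega$. This completes the induction.

We have shown that $\operatorname{sg}(z_j)$ is set to the sign of $e'(\alpha_j)^T(\beta-q)$. This is one step of bisection for one entry of $\beta$. When the clock reaches $6kL$, therefore,

$$\|\beta-q\|_\infty\le\sigma\gamma,\qquad 0.5\le y\le2.6.$$

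*The last phase.* From now on (6.4) keeps each $z_j$, $j\ge1$, within $o(1)$ of $\pm1$, so $q$ no longer changes. After a further time $O(L)$ the clock comes within $1/10$ of $\zeta+1$ and stays there. Formula (6.5) becomes

$$y_{\nu+1}=y_\nu-h_\nu\gamma\big[\vartheta_\nu\chi_{6k}(y_\nu+1)+O(\sigma)\big].$$

Hence $y$ stays in $[-2,2.7]$, which completes (i). Also $y$ moves by at most $\gamma/20$ in one step, so in this phase $y_\nu\ge0.45$ for $\nu\le2^k$.

Consider a point of $\Omega$ within $1/10$ of $x_\nu$, where $\nu\le2^k$. If its clock is at most $\zeta$, then $\varphi_{z_0}<0$ there by (6.2) and (6.6). Otherwise $x_\nu$ is in the last phase, and the point has $y>0$, $\chi_{6k}=1$ and the final value of $q$. Then (6.3) gives $\varphi_y=\gamma[\vartheta\varepsilon(y+1)+O(\sigma)]>0$. This proves (iii).

Finally, once the clock has settled, the $z$ block of $\varphi'$ has its eigenvalues in $[\varepsilon,1]$ along each step, while $\varphi_y=O(\gamma)$. The step equals $-\tau_\nu(I+O(k^{-6}))\varphi$. Therefore

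$$\|\varphi_z(x_{\nu+1})\|\le(1-h_\nu/2)\,\|\varphi_z(x_\nu)\|+O(h_\nu\gamma).$$

After a further time $O(k)$ we have $\|\varphi\|=O(\gamma)$ at all iterates. Since $N\ge I/2$, this proves (ii). ∎

By (i), the step halving routine of [16] accepts the full Gauss-Newton step at every nonstationary iterate, and the limit points of that iteration are stationary. It reports an exponentially small $r$ after $O(n^3)$ steps, while its error exceeds $1/10$ for $2^k$ steps. The model satisfies (A) with $g(t,x)=t^TF(x)$ and the unit vectors as abscissas. So Theorem 4.1 (c) needs $C\ge2^{n/2}/n^{O(1)}$, even if it is asserted only along the iterates and only for well conditioned models.

The suggestion made in [16] is thus correct for tame models and noisy data, provided the offset is driven far enough below the noise and $r$ is either multiplied by a safety factor or replaced by $2\kappa\eta$. The number of extra digits must grow at least linearly with the number of parameters, and need grow only logarithmically with the number of observations.
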